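# A primal proof for robust combinatorial optimization with knapsack uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider min max robust problems with binary variables, in which the cost deviations are limited by upper bounds and by $s$ knapsack constraints with non-negative data. Poss (2018) showed that such a problem with $n$ variables reduces to $O(s^sn^s)$ linear systems and as many nominal problems. We give a short proof that works directly with a worst-case scenario and consists of one identity, one exchange argument and one limit. It invokes neither the duality theorem of linear programming nor any fact about extreme points.

*Keywords:* robust optimization, combinatorial optimization, knapsack uncertainty, exchange argument

## 1. Introduction

Robust optimization evaluates a decision by its worst outcome over a set of scenarios [1]. For combinatorial problems this can be expensive: two cost scenarios already make the shortest path problem $\mathcal{NP}$-hard [2]. It is therefore useful to know which uncertainty sets preserve the complexity of the nominal problem, and why. See [3] for a survey.

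Let $N$ be a set of $n\ge1$ indices and let $\mathcal X\subseteq\{0,1\}^n$ be non-empty. The nominal problem $CO$ minimizes a linear function over $\mathcal X$. Given costs $c\in\mathbb R^n$, deviations $d\in\mathbb R^n_+$ and an uncertainty set $\mathcal U$, its robust counterpart is

$$
CO_d(\mathcal U)\qquad Z^*=\min_{x\in\mathcal X}\Big(c^Tx+\max_{\xi\in\mathcal U}\sum_{i\in N}d_i\xi_ix_i\Big).\tag{1}
$$

The classical positive result, due to Bertsimas and Sim, concerns the set $\mathcal U_\Gamma=\{\xi\in[0,1]^n:\sum_i\xi_i\le\Gamma\}$ with $\Gamma\geq 0$.

**Theorem 1** ([4]). *An optimal solution of $CO_d(\mathcal U_\Gamma)$ can be obtained from $n+1$ instances of $CO$.*

Poss [5, Theorem 3] extended this result to several weighted budgets. Let $S$ be a set of $s\ge1$ indices, disjoint from $N$. Given vectors $a_i\in\mathbb R^s_+$ for $i\in N$ and $b\in\mathbb R^s_+$, with coordinates indexed by $S$, and bounds $\overline\xi\in\mathbb R^n_+$, define

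$$
\mathcal U_{knap}:=\Big\{\xi\in\mathbb R^n:\ \sum_{i\in N}\xi_ia_i\le b,\ \ 0\le\xi\le\overline\xi\Big\}.\tag{2}
$$

His theorem reduces $CO_d(\mathcal U_{knap})$ to an explicit list of $O(s^sn^s)$ nominal problems. Reductions of this kind have since been applied to vehicle routing [6] and extended to general polyhedral uncertainty [7]. Elbassioni [8] gives an approximate version based on a grid of dual multipliers.

All the proofs we know follow [4] in dualizing the inner maximization. The proof in [5] has five steps:

1. Apply strong duality.
2. Eliminate $n$ dual variables and linearize the result in $x$.
3. Locate the minimum of the remaining piecewise linear function at an extreme point of its epigraph.
4. Describe these extreme points by linear systems, a verification left to the reader.
5. Compare the extreme points that arise from different $x$.

**Our contributions.** Section 2 proves the theorem of [5], with the same nominal problems and the same count, without these steps. The idea is that, for generic budgets $b$, a worst-case scenario has $s$ coordinates or slacks that lie strictly between their bounds and have independent columns. These can absorb a small change in any other coordinate. Solving their linear system therefore tells us which coordinates are worth raising, and this gives the formula of the theorem. The other budgets follow by a limit. Section 3 deduces the versions of the theorem for extended and decision-dependent knapsack sets.

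The ingredients are classical. The exchange is the reduced-cost test of the simplex method with upper bounds [9]. Removing degeneracy by perturbing the right-hand side goes back to Charnes [10], and Forsgren [11] and Forsgren and Wright [12] use perturbation to prove the optimality conditions of linear programming without Farkas' lemma. The results below are those of [5]. What we add is the direct argument.

## 2. Knapsack uncertainty

We treat the slack of each knapsack constraint as one more coordinate. For $j\in S$, let $a_j$ be the $j$-th unit vector, and put $d_j=0$ and $\overline\xi_j=+\infty$. For $\theta\in\mathbb R^s$ define

$$
r_k(\theta):=d_k-a_k^T\theta,\qquad k\in N\cup S,\tag{3}
$$

so that $r_j(\theta)=-\theta_j$ for $j\in S$. The $n+s$ equations $r_k(\theta)=0$ form the system written $A'\theta=d'$ in [5].

Call $B\subseteq N\cup S$ a *basis* if the vectors $a_k$, $k\in B$, form a basis of $\mathbb R^s$. Each basis determines a unique $\theta$ with $r_k(\theta)=0$ for all $k\in B$. Let $\Theta$ be the set of non-negative vectors obtained in this way. It is finite, contains $0$, and depends on neither $x$ nor $b$. We write $t^+=\max(0,t)$.

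**Theorem 2** ([5, Theorem 3]). *Problem $CO_d(\mathcal U_{knap})$ satisfies*

$$
Z^*=\min_{\theta\in\Theta}G^\theta,\qquad\text{where}\quad G^\theta=b^T\theta+\min_{x\in\mathcal X}\sum_{i\in N}\big(c_i+\overline\xi_i\,r_i(\theta)^+\big)x_i,
$$

*and any nominal optimum for a minimizing $\theta$ is a robust optimum. The problem thus reduces to at most $\binom{n+s}{s}=O(s^sn^s)$ linear systems of size $s\times s$ and at most as many nominal problems.*

*Proof.* We show that, for every $x\in\{0,1\}^n$,

$$
\max_{\xi\in\mathcal U_{knap}}\sum_{i\in N}d_i\xi_ix_i=\min_{\theta\in\Theta}\Big(b^T\theta+\sum_{i\in N}\overline\xi_i\,r_i(\theta)^+x_i\Big).\tag{4}
$$

The theorem follows by adding $c^Tx$, minimizing over $x\in\mathcal X$ and swapping the two minima, since there are at most $\binom{n+s}{s}\le(n+1)^s\le2s^sn^s$ bases.

Fix $x$, and denote the left and right sides of (4) by $v(b)$ and $w(b)$. Let $I=\{i\in N:x_i=1\}$ and $K=I\cup S$. Since $a_i\ge0$, nothing is lost by setting $\xi_i=0$ for $i\in N\setminus I$. Adding the slacks, we get

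$$
v(b)=\max\Big\{\sum_{k\in K}d_k\xi_k:\ \sum_{k\in K}\xi_ka_k=b,\ \ 0\le\xi_k\le\overline\xi_k\ \ (k\in K)\Big\},
$$

where the feasible set is non-empty and compact. By (3), every feasible $\xi$ and every $\theta$ satisfy

$$
\sum_{k\in K}d_k\xi_k=b^T\theta+\sum_{k\in K}r_k(\theta)\,\xi_k.\tag{5}
$$

If $\theta\ge0$, the slack terms of the last sum are at most $0$, and the term of each $i\in I$ is at most $\overline\xi_i\,r_i(\theta)^+$. Hence $v(b)\le w(b)$. It remains to prove the reverse inequality.

*Generic budgets.* Consider the finitely many affine subspaces

$$
\sum_{i\in J}\overline\xi_ia_i+\operatorname{span}\{a_k:k\in F\},\qquad J\subseteq I,\ F\subseteq K,\tag{6}
$$

and suppose that $b$ is *generic*, meaning that it lies in none of those of dimension less than $s$. Take a maximizer $\xi$. Then $b$ lies in the subspace (6) with $J=\{i\in I:\xi_i=\overline\xi_i\}$ and $F=\{k\in K:0<\xi_k<\overline\xi_k\}$, so $F$ contains a basis $B$. Let $\theta$ solve $r_k(\theta)=0$ for $k\in B$.

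For $k\in K\setminus B$, change $\xi_k$ by an amount $t$ that its bounds allow, and restore the equality constraints by changing the coordinates in $B$. These lie strictly between their bounds, so the new point is feasible when $|t|$ is small. By (5), the objective changes by $t\,r_k(\theta)$, which cannot be positive. Thus, for all $k\in K$,

$$
r_k(\theta)>0\ \Rightarrow\ \xi_k=\overline\xi_k,\qquad\qquad r_k(\theta)<0\ \Rightarrow\ \xi_k=0.\tag{7}
$$

A slack never reaches its upper bound, so $\theta_j=-r_j(\theta)\ge0$ for $j\in S$, and $\theta\in\Theta$. By (7), the right side of (5) equals $b^T\theta+\sum_{i\in I}\overline\xi_i\,r_i(\theta)^+$. Hence $v(b)\ge w(b)$.

*Arbitrary budgets.* Finitely many proper affine subspaces cannot cover a ball, so every $b\ge0$ is a limit of generic vectors $b^m\ge0$. Maximizers for these vectors form a bounded sequence, and any of its limit points is feasible for $b$. The value of such a point is $\lim_m w(b^m)=w(b)$, because $w$ is a minimum of finitely many affine functions. Hence $v(b)\ge w(b)$. $\square$

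For $s=1$ there are at most $n+1$ bases, which gives Theorem 1. The perturbation occurs only in the proof, and the algorithm uses the given $b$.

**Remark 1.** Beyond elementary linear algebra, the proof uses only the compactness of closed bounded sets. A reader who grants that a linear program with bounded variables has an optimal basis can pass directly from (5) to (7) and omit both (6) and the limit. We have proved this step because it is the substance of the theorem. Indeed, for $x=(1,\dots,1)$, identity (4) is strong duality for packing programs with upper bounds, with the dual optimum attained at a basis.

**Remark 2.** The set $\Theta$ is called $\Theta_{\mathbf 1}$ in [5]. The condition $\theta\ge0$ is imposed throughout the proof there, although it is missing from the definition that precedes the theorem. It cannot be dropped. Take $\mathcal X=\{(1,1)\}$, $c=0$, $d=(1,2)$, $\overline\xi=(1,1)$ and the constraints $\xi_1+\xi_2\le1$ and $\xi_1\le3$. Then $Z^*=2$, whereas the basis $B=N$ gives $\theta=(2,-1)$ and $G^\theta=-1$.

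The approximation result of [5] follows from the same identity.

**Proposition 1.** *Suppose that $c\ge0$ and that $CO$ has a $(1+\epsilon)$-approximation algorithm for non-negative costs. Then $|\Theta|$ calls to this algorithm give a $(1+\epsilon)$-approximate solution of $CO_d(\mathcal U_{knap})$.*

*Proof.* For each $\theta\in\Theta$, run the algorithm with costs $c^\theta_i=c_i+\overline\xi_i\,r_i(\theta)^+$. Let $x^\theta$ be its output and put $V^\theta=b^T\theta+(c^\theta)^Tx^\theta$. By (4), the robust cost of $x^\theta$ is at most $V^\theta$. Since $b^T\theta\ge0$, we also have $V^\theta\le(1+\epsilon)G^\theta$. The output with the least $V^\theta$ therefore has robust cost at most $(1+\epsilon)Z^*$. $\square$

## 3. Extended knapsack uncertainty

Two variants of (2) are also treated in [5]. In the first, each cost depends on its own group of uncertain parameters. In the second, the budgets depend on the decision. Identity (4) handles both at once.

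Let $L$ be a set of $\ell$ indices, partitioned into groups $L_i$, $i\in N$. Let $h,\overline\eta\in\mathbb R^\ell_+$, let $a_l\in\mathbb R^s_+$ for $l\in L$, and let $b(x)\in\mathbb R^s$ be affine in $x$ and non-negative on $\mathcal X$. Define

$$
\mathcal U_{ext}(x):=\Big\{\eta\in\mathbb R^\ell:\ \sum_{l\in L}\eta_la_l\le b(x),\ \ 0\le\eta\le\overline\eta\Big\}.
$$

**Proposition 2** (cf. [5, Propositions 3 and 4]). *Under these assumptions, the problem*

$$
\min_{x\in\mathcal X}\Big(c^Tx+\max_{\eta\in\mathcal U_{ext}(x)}\sum_{i\in N}x_i\sum_{l\in L_i}h_l\eta_l\Big)
$$

*reduces to at most $\binom{\ell+s}{s}$ linear systems of size $s\times s$ and at most as many instances of $CO$, with costs of arbitrary sign.*

*Proof.* Fix $x\in\mathcal X$. Apply (4) in dimension $\ell$, with deviations $h$ and budgets $b(x)$, to the binary vector whose entries on $L_i$ equal $x_i$. The inner maximum becomes

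$$
\min_{\theta\in\Theta^{ext}}\Big(b(x)^T\theta+\sum_{i\in N}x_i\sum_{l\in L_i}\overline\eta_l\,(h_l-a_l^T\theta)^+\Big),
$$

where $\Theta^{ext}$ is built from the $a_l$ and $h_l$ as in Section 2. This set does not depend on $x$, and for each $\theta$ the expression is affine in $x$. Swapping the two minima gives the result. $\square$

## 4. Conclusion

We have derived the reduction of knapsack uncertainty to nominal problems from an exchange argument on a worst-case scenario. The argument also explains why one list of nominal problems serves every solution. A binary vector $x$ decides which columns are available to the adversary, but it changes neither the columns nor their profits. Every basis that the adversary can use is therefore a basis of one fixed matrix with $s$ rows and $n+s$ columns.
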